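# An exact convergence criterion for hybrid power affine scaling with powers in a compact range and moderate steps

Claude

*Autonomous unpublished manuscript*

Saigal's primal power affine scaling method for linear programming depends on a power $r>1/2$. He proposed the study of hybrid methods, in which this power changes during the run. Suppose that iteration $k$ uses a power $r_k$ from a compact subinterval of $(1/2,\infty)$ and moves a fraction $\alpha_k\le 2/(2r_k+1)$ of the way to the boundary, with $\sum\alpha_k=\infty$. We prove that the method converges to an optimum of every solvable linear program, from every interior point, if and only if the schedule has *plateaus*. These are blocks of iterations on which $\sum\alpha_k$ is arbitrarily large and $\min_r\sum\alpha_k|r_k-r|$ is arbitrarily small. Without plateaus, there is a bounded linear program on which the method converges to a non-optimal vertex from a whole neighborhood of the analytic center. In particular, alternating between two distinct powers fails on a three-dimensional polytope for each fixed step size, however small. Under the same hypotheses on the schedule, the dual estimates converge on all solvable programs if and only if $r_k$ converges.

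**Keywords:** Linear programming, affine scaling methods, hybrid methods, degeneracy, power center, merit function, false convergence.

## 1. Introduction

Our subject is the linear program

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{1}$$

where $A$ is $m\times n$, together with its dual

$$\text{maximize } b^Ty\quad\text{subject to } A^Ty+s=c,\ s\ge0. \tag{2}$$

Every linear program in this paper satisfies the following three conditions.

ASSUMPTION 1. Some feasible point of (1) is strictly positive. Such points are called interior.

ASSUMPTION 2. The rows of $A$ are linearly independent, and $c$ is not in the range of $A^T$.

ASSUMPTION 3. Problem (1) has an optimal solution.

Dikin [3, 4] introduced affine scaling and proved its convergence on non-degenerate problems. The central question afterwards was whether degeneracy can make the method stall at a non-optimal point. Following Tsuchiya [13] and Tseng and Luo [12], Tsuchiya and Muramatsu [14] showed that it cannot when the step is a fixed fraction $\alpha\le2/3$ of the distance to the boundary; see also [8]. Above $2/3$ the dual estimates may diverge (Hall and Vanderbei [5]). The primal limit can be non-optimal for $\alpha=0.999$ (Mascarenhas [7]) and for $\alpha$ above about $0.91$ (Terlaky and Tsuchiya [11]). Failure with small steps is known for semi-infinite programs (Vanderbei [15]) and semidefinite programs (Muramatsu [9]).

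Saigal [10] replaced Dikin's weights $x_j^2$ by $x_j^{2r}$. For fixed $r>1$ he proved convergence under degeneracy when $\alpha/(1-\alpha)^{2r}<2/(2r-1)$, and also for a rule whose steps tend to a limit just below $2/(2r+1)$. Related families of weights were analyzed for non-degenerate linear programs by Cunha et al. [1] and Zorkal'tsev [18]. To our recollection the bound $2/(2r+1)$ also appears in Zorkal'tsev's work, for a restricted range of fixed powers. We claim no novelty for a constant power.

Different powers have different merits. Small powers allow longer steps and balance the primal and dual accuracy, while large powers give higher orders of convergence after acceleration. Saigal therefore ended his paper by proposing hybrids that vary $r$. We know of no convergence theory for such methods on degenerate problems, and this paper provides one.

A *schedule* is a sequence $(r_k,\alpha_k)$, $k\ge0$, such that for some constants $r_-,r_+,\bar\alpha$,

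$$\tfrac12<r_-\le r_k\le r_+<\infty,\qquad 0<\alpha_k\le\bar\alpha<1,\qquad \sum_k\alpha_k=\infty. \tag{3}$$

Step $k$ is *moderate* if $\alpha_k\le2/(2r_k+1)$. A *window* is a finite set $I$ of consecutive indices. Its length and oscillation are

$$L(I)=\sum_{k\in I}\alpha_k,\qquad \operatorname{osc}(I)=\min_{r}\sum_{k\in I}\alpha_k|r_k-r|.$$

The schedule *has plateaus* if there is a sequence of windows whose lengths tend to infinity and whose oscillations tend to zero.

Our main result, theorem 15, says that a schedule with moderate steps solves every linear program from every interior point if and only if it has plateaus. Each half holds in a stronger form.

- For sufficiency (theorem 8), only the steps inside the plateaus need be moderate. The limit lies in the relative interior of the optimal face.
- For necessity (theorem 14), no step need be moderate. Given the bounds in (3) and $T,\varepsilon>0$, a single bounded program defeats all schedules whose windows of length at least $T$ have oscillation at least $\varepsilon$. It does so from a neighborhood of its analytic center.

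Both theorems concern individual runs, so they also apply when powers and steps are chosen adaptively.

This failure differs from the one in [7, 11] because small steps do not cure it. Every non-constant periodic sequence of powers fails at every fixed step size. Shortening the steps can even turn a convergent hybrid into one that fails. On the other hand, any fixed step size $\alpha<1$ becomes safe for Dikin's method if a suitable power is used on a set of iterations of density zero (corollary 16).

The sufficiency proof adapts the local analysis of [13, 14] and the merit function of [10]. The necessity proof rests on a special feature of the power method. Rescaling a constraint changes its weight by a factor that depends on $r$, so rescaled copies can imitate any continuous dependence of the weights on $r$. Redundant constraints were used to shape central paths by Deza et al. [2], and our iterates jam in a way reminiscent of Wolfe's example [17]. That fast switching can destroy stability while slow switching preserves it is a familiar theme in control theory [6].

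Section 2 states the method, and section 3 treats non-degenerate problems. Section 4 proves convergence for schedules with plateaus. Section 5 constructs the counterexamples and derives the criterion. Section 6 contains concluding remarks.

As in [10], $\phi(v)$ is the largest component of $v$, $e$ is the vector of ones, $X$ is the diagonal matrix of $x$, and $v_N$ is a subvector. Powers of vectors are taken componentwise. We write $p=2r$ and $q=2r-1$, and define $p_k,q_k,p_\pm,q_\pm$ accordingly. Finally, $\mathcal A=\{c-A^Ty:y\in\mathbb R^m\}$.

## 2. The hybrid power affine scaling method

Given a schedule, the method is as follows.

**Step 0.** Take an interior point $x^0$ and put $k=0$.

**Step 1.** Compute the dual estimates
$$y^k=(AX_k^{p_k}A^T)^{-1}AX_k^{p_k}c,\qquad s^k=c-A^Ty^k.$$

**Step 2.** Put $d^k=X_k^{p_k}s^k$ and
$$x^{k+1}=x^k-\alpha_k\frac{d^k}{\phi(X_k^{q_k}s^k)}.$$

**Step 3.** Increase $k$ by one and return to step 1.

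Saigal also stops early when $X_k^{q_k}s^k$ has a single non-zero component. We omit this test. It is never triggered in our counterexamples, where every constraint occurs at least twice up to scaling.

The following facts are known [4, 12, 16]. We need them uniformly in the weights.

LEMMA 1

There are $C,\rho>0$, depending only on $A$ and $c$, with the following property. For any positive diagonal matrix $D$, put $y=(ADA^T)^{-1}ADc$, $s=c-A^Ty$ and $d=Ds$. Then

1. $Ad=0$, and $c^Td=s^TDs\le\tilde s^TD\tilde s$ for all $\tilde s\in\mathcal A$.
2. $\|s\|\le C$.
3. $c^Td\ge\rho\|d\|$.

*Proof*

Part 1 expresses that $y$ solves a weighted least squares problem. By Cramer's rule and the Cauchy–Binet formula, $y$ is a convex combination of the finitely many basic dual solutions [4, 16]. This gives part 2.

For part 3, write $d$ as a sum of non-zero vectors $d'\in\ker A$ of minimal support whose signs conform to those of $d$. Since $s$ and $d$ have the same signs, $c^Td'=s^Td'>0$. Up to scaling there are finitely many vectors of minimal support. Hence $c^Td'\ge\rho\|d'\|$ for a fixed $\rho>0$, and we sum these inequalities. □

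By assumption 2, $s^k\ne0$, so $c^Td^k>0$. If $s^k\le0$, then $-d^k$ is a feasible ray of decreasing cost, contrary to assumption 3. Thus step 2 is well defined, the objective decreases strictly, and

$$x^{k+1}\ge(1-\alpha_k)x^k>0. \tag{4}$$

In sections 2–4, constants may depend on the program and the run, but not on $k$.

PROPOSITION 2

The sequence $x^k$ has a limit $x^*$. Put $g_k=c^T(x^k-x^*)>0$, $B=\{j:x_j^*>0\}$ and $N=\{j:x^*_j=0\}$. Then

1. $\rho\|x^k-x^*\|\le g_k$.
2. There is an $\bar s\in\mathcal A$ with $\bar s_B=0$. Every such $\bar s$ satisfies $g_k=\bar s_N^Tx_N^k$. In particular, $N\neq\emptyset$.
3. $c^Td^k=O(g_k^{p_k})$ and $s_B^k=O(g_k^{p_k})$.

*Proof*

Lemma 1 gives $\rho\|x^k-x^{k+1}\|\le c^T(x^k-x^{k+1})$. Summation proves convergence and part 1.

The numbers $\phi(X_k^{q_k}s^k)$ are bounded above, so $\sum\alpha_kc^Td^k<\infty$. By (3), $c^Td^k=\sum_j(x_j^k)^{p_k}(s_j^k)^2$ tends to zero on a subsequence. A cluster point of $s^k$ on that subsequence serves as $\bar s$. For any such vector, $g_k=\bar s^T(x^k-x^*)=\bar s_N^Tx_N^k$.

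Finally, lemma 1 and part 1 give
$$\rho\|d^k\|\le c^Td^k\le\sum_{j\in N}(x_j^k)^{p_k}\bar s_j^2=O(g_k^{p_k}).$$
Since $x_B^k$ stays away from zero, $s_B^k=O(\|d^k\|)$. □

## 3. Optimality under non-degeneracy

Call (1) non-degenerate if, at each feasible point, the columns of $A$ belonging to positive variables have rank $m$. For such programs the usual argument [4, 10] is unaffected by changes of power.

THEOREM 3

If (1) is non-degenerate, then for every schedule $x^k$ and $(y^k,s^k)$ converge to optimal solutions of (1) and (2).

*Proof*

We have $c_B-A_B^Ty^k\to0$, and $A_B$ has rank $m$. Hence $(y^k,s^k)$ has a limit $(y^*,s^*)$ with $s_B^*=0$. If $s_j^*<0$ for some $j\in N$, then $x_j^k$ eventually increases and cannot tend to zero. So $s^*\ge0$, and complementary slackness applies. □

## 4. Optimality without non-degeneracy

We first show that the vanishing variables, divided by $g_k$, stay in a compact set of positive vectors under any schedule. Each power has a merit function, which is bounded on this set. On a long plateau, that function would decrease too much unless the iterates came close to a center.

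### 4.1. THE NORMALIZED SEQUENCES

Define

$$v^k=\frac{x_N^k}{g_k},\qquad \beta_k=\frac{c^Td^k}{g_k^{p_k}},\qquad t_k=\frac{g_k}{g_{k+1}}-1,\qquad w_j^k=1-\frac{(v_j^k)^{q_k}s_j^k}{\beta_k}\quad(j\in N).$$

LEMMA 4

1. The numbers $v_j^k$, $\beta_k$ and $t_k/\alpha_k$ lie in a compact subset of $(0,\infty)$, and $w^k$ is bounded.
2. For all large $k$,
$$v_j^{k+1}=v_j^k(1+t_kw_j^k),\qquad 1-t_k\phi(-w^k)=(1-\alpha_k)(1+t_k).$$
3. $\sum_{j\in N}(v_j^k)^{1-q_k}w_j^k(1-w_j^k)\to0$.

*Proof*

We take $k$ large, drop it from the notation, and mark the next iterate by $+$. By proposition 2, $v$ and $\beta$ are bounded above. The identities $g=s^T(x-x^*)$ and $c^Td=s^TX^ps$ give

$$s_N^Tv=1+O(g^p),\qquad \beta=\sum_{j\in N}v_j^ps_j^2+O(g^p). \tag{5}$$

Thus some $j\in N$ has $s_jv_j\ge1/(2n)$. Both factors are bounded above, so both exceed a positive constant. Consequently $\beta$ is bounded away from zero, $w$ is bounded, and $R=\phi(e-w)$ lies in a compact subset of $(0,\infty)$. The sum in part 3 equals $s_N^Tv/\beta-\sum_Nv_j^ps_j^2/\beta^2$, which tends to zero by (5).

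For $j\in B$ we have $x_j^qs_j=O(g^{q+1})$. The maximum in step 2 is therefore attained in $N$ and equals $g^q\beta R$. It follows that

$$\frac1{1+t}=\frac{g^+}{g}=1-\frac\alpha R,\qquad \frac{x_j^+}{x_j}=1-\frac{\alpha(1-w_j)}R\quad(j\in N).$$

Hence $t=\alpha(1+t)/R$ and $v_j^+/v_j=1+tw_j$. The smallest of the ratios $x_j^+/x_j$ is $1-\alpha$, which completes part 2.

By (4) and proposition 2,
$$g^+\ge\rho(1-\bar\alpha)\|x_N\|\ge\rho(1-\bar\alpha)g/\|\bar s\|.$$
So $1+t$ is bounded, and the claim about $t/\alpha$ follows.

It remains to bound $v$ below. Since $q\ge q_->0$, there is a constant $\eta>0$ such that $v_j\le\eta$ implies $w_j\ge0$, and hence $v_j^+\ge v_j$. In all cases $v_j^+\ge(1-\bar\alpha)v_j$. Thus $v_j^k\ge\min\{v_j^{k_0},(1-\bar\alpha)\eta\}$ for some $k_0$ and all $k\ge k_0$. □

### 4.2. POWER CENTERS AND MERIT FUNCTIONS

The *$r$-power center* of the optimal dual face is the maximizer, over the relative interior of that face, of the strictly concave function
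$$\sum_j\int_1^{s_j}\lambda^{-1/q}\,d\lambda.$$
The sum runs over the components that do not vanish identically on the face. This is Saigal's power center for $r>1$ and the analytic center for $r=1$.

LEMMA 5

Suppose that $w^k\to0$ and $r_k\to r$ on a subsequence. Then $x^*$ lies in the relative interior of the optimal primal face, and the $r$-power center $\hat s$ exists. On the subsequence, $s^k\to\hat s$ and $v^k\to\hat v$, where $\hat v$ is the multiple of $\hat s_N^{-1/q}$ with $\hat s_N^T\hat v=1$.

*Proof*

Let $(s,v,\beta)$ be a cluster point on the subsequence. Then $s\in\mathcal A$, $s_B=0$ and $s_N=\beta v^{-q}>0$. So $x^*$ and $s$ are strictly complementary optimal solutions, which proves the first claim.

By proposition 2, every optimal dual slack $s'$ satisfies $v^Ts_N'=1$. The gradient $s_N^{-1/q}$ of the concave function above is a multiple of $v$, so it is normal to the optimal dual face. Hence $s=\hat s$ and $v=\hat v$. □

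We normalize Saigal's merit function so that it depends smoothly on the power:
$$F_q(v)=\sum_{j\in N}\int_{v_j}^1\lambda^{-q}\,d\lambda.$$
If $v_j^+=v_j(1+tw_j)>0$ for all $j$, then $F_q(v^+)-F_q(v)=t\,\Phi(v,w,t,q)$, where

$$\Phi(v,w,t,q)=-\sum_jv_j^{1-q}w_j\int_0^1(1+\lambda tw_j)^{-q}\,d\lambda. \tag{6}$$

LEMMA 6

Let $q>0$, $v>0$, $w\ne0$, $t\ge0$ and $0\le\alpha\le2/(q+2)$ satisfy

$$\sum_jv_j^{1-q}w_j(1-w_j)=0,\qquad 1-t\phi(-w)=(1-\alpha)(1+t). \tag{7}$$

Then $\Phi(v,w,t,q)<0$.

*Proof*

If $w\ge0$, this is clear from (6). Otherwise put
$$\chi(z)=q\int_0^1(1-\lambda)(1+\lambda z)^{-q-1}\,d\lambda,$$
a decreasing function of $z>-1$. Integration by parts gives $\int_0^1(1+\lambda z)^{-q}d\lambda=1-z\chi(z)$. With the first equation of (7), this yields
$$\Phi=-\sum_jv_j^{1-q}w_j^2\,\bigl(1-t\chi(tw_j)\bigr).$$
The case $t=0$ follows. For $t>0$, put $\tau=t\phi(-w)\in(0,1)$. It suffices to show that $t\chi(-\tau)<1$.

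Since $1-\alpha\ge q/(q+2)$, the second equation of (7) gives
$$0<t\le\frac2q\Bigl(1-\bigl(1+\tfrac q2\bigr)\tau\Bigr).$$
The binomial series gives $\chi(-\tau)=\frac q2\sum_{i\ge0}c_i\tau^i$, with $c_0=1$ and
$$\frac{c_{i+1}}{c_i}=\frac{q+1+i}{i+3}\le1+\frac q3.$$
Therefore
$$t\chi(-\tau)\le\frac{1-(1+q/2)\tau}{1-(1+q/3)\tau}<1.\qquad\square$$

PROPOSITION 7

For every $\omega>0$ there are $\gamma,C>0$ and $k_1$ with the following property. If $k\ge k_1$, step $k$ is moderate and $\|w^k\|\ge\omega$, then
$$F_q(v^{k+1})-F_q(v^k)\le\alpha_k\bigl(-\gamma+C|q_k-q|\bigr)\quad\text{for all }q\in[q_-,q_+].$$

*Proof*

For all large $k$ of this kind, $\Phi(v^k,w^k,t_k,q_k)$ is below a negative constant. Otherwise, by lemma 4, a subsequence of $(v^k,w^k,t_k,q_k,\alpha_k)$ would converge to a point that satisfies the hypotheses of lemma 6 and has $\Phi\ge0$. As $t_k/\alpha_k$ is bounded away from zero, the claim holds for $q=q_k$.

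On a compact box of positive vectors containing all $v^k$, the gradient of $F_q-F_{q_k}$ is $O(|q_k-q|)$. Since $\|v^{k+1}-v^k\|=O(\alpha_k)$, the general case follows. □

### 4.3. CONVERGENCE TO OPTIMALITY

THEOREM 8

Suppose that the schedule has a sequence of windows, consisting of moderate steps, whose lengths tend to infinity and whose oscillations tend to zero. Then $x^k$ converges to a point in the relative interior of the optimal primal face. A subsequence of $s^k$ converges to the $r$-power center of the optimal dual face, for some $r\in[r_-,r_+]$.

*Proof*

By lemma 5 it suffices to show that

$$\liminf_k\|w^k\|=0. \tag{8}$$

Suppose instead that $\|w^k\|\ge\omega>0$ for all $k\ge k_1$, with $k_1$ large enough for proposition 7. Delete the indices below $k_1$ from each window. The lengths still tend to infinity, and the oscillations do not increase.

For such a window $I$, choose $r\in[r_-,r_+]$ attaining $\operatorname{osc}(I)$ and put $q=2r-1$. By proposition 7, the change in $F_q(v^k)$ across $I$ is at most
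$$-\gamma L(I)+2C\operatorname{osc}(I).$$
This tends to $-\infty$. But lemma 4 shows that $F_q(v^k)$ is bounded uniformly in $k$ and $q\in[q_-,q_+]$, a contradiction. □

THEOREM 9

Let all steps of the schedule be moderate. The dual estimates converge for every linear program and every interior starting point if and only if $r_k$ converges. If $r_k\to r$, their limit is the $r$-power center of the optimal dual face.

*Proof*

For the program $\min\{x_1:2x_1-x_2=0,\ x\ge0\}$, step 1 gives $y^k=2/(4+4^{r_k})$. This proves necessity.

Now let $r_k\to r$. The schedule has plateaus, so (8) holds. Take $\hat s$ and $\hat v$ from lemma 5. All $v^k$ lie on the hyperplane $\hat s_N^Tv=1$. The gradient of $F_q$ at $\hat v$ is parallel to $\hat s_N$, so $\hat v$ is the unique minimizer of the strictly convex function $F_q$ on the positive part of this hyperplane.

Fix $\varepsilon>0$. By lemmas 4 and 5, there is an $\omega>0$ such that
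$$F_q(v^{k+1})\le F_q(\hat v)+\varepsilon$$
for all large $k$ with $\|w^k\|<\omega$. By (8) there are infinitely many such $k$. At every other large $k$, proposition 7 shows that $F_q$ decreases. Hence $\limsup F_q(v^k)\le F_q(\hat v)+\varepsilon$. As $\varepsilon$ is arbitrary, $v^k\to\hat v$.

Let $s$ be a cluster point of $s^k$. Then $s_B=0$, and $s_N^T\hat v=1$ by (5). Divide $(s^k-\hat s)^Td^k=0$ by $g_k^{p_k}$ and pass to the limit, to obtain
$$\sum_{j\in N}\hat v_j^ps_j(s_j-\hat s_j)=0.$$
The vector with components $\hat v_j^p\hat s_j$ is a multiple of $\hat v$, so also $\sum_N\hat v_j^p\hat s_j(s_j-\hat s_j)=0$. Subtraction gives $s=\hat s$. Since $A$ has full row rank, $y^k$ converges too. □

## 5. Failure without plateaus

Fix $1/2<r_-<r_+$, $\bar\alpha\in(0,1)$ and $T,\varepsilon>0$. Let $\mathcal S$ be the class of schedules that satisfy (3) with these constants and

$$\operatorname{osc}(I)\ge\varepsilon\quad\text{whenever }L(I)\ge T. \tag{9}$$

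Every schedule without plateaus belongs to such a class.

Our program will have a degenerate, non-optimal vertex at the origin, where the objective $g$ is zero. We describe a point by $g$ and by normalized coordinates $u_1,\dots,u_J\in(-1,1)$ and $h>0$. To get past the vertex, the iterates must make $h$ large.

Each $u_j$ is driven towards $+1$ when $q$ exceeds a threshold $\theta_j$, and towards $-1$ when $q$ is below it. Motion in either direction pushes $h$ down. Under a constant power the $u_j$ would come to rest and release $h$. Condition (9) keeps at least one of them moving.

### 5.1. WEIGHTS THAT DEPEND ON THE POWER

We write the examples in the form
$$\text{minimize }\xi_0\quad\text{subject to }\ell_i(\xi)\ge0,\quad i=1,\dots,n,$$
where the $\ell_i$ are affine and their gradients span the space. The substitution $x_i=\ell_i(\xi)$ gives a program of the form (1), with rational data if the $\ell_i$ are rational.

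The vector $X^ps$ maximizes $c^Td-\frac12d^TX^{-p}d$ on $\ker A$. In the variables $\xi$ it therefore corresponds to $H^{-1}e_0$, where $e_0$ is the gradient of $\xi_0$ and
$$H=\sum_i\ell_i(\xi)^{-p}\,\nabla\ell_i\nabla\ell_i^T.$$

For $g=\xi_0>0$, write $\xi=g(1,\pi)$. The leading component of $H^{-1}e_0$ is positive. We may thus define a *velocity* $\nu$ and a number $R$ by
$$H^{-1}e_0\ \text{ is a positive multiple of }\ (1,\pi-\nu),\qquad R=\max_i\frac{g\,\nabla\ell_i^T(1,\pi-\nu)}{\ell_i(\xi)}.$$
Step 2 becomes $\xi^+=\xi-(\alpha g/R)(1,\pi-\nu)$. When $R>\alpha$, this reads

$$g^+=g\Bigl(1-\frac\alpha R\Bigr),\qquad \pi^+=\pi+t\nu,\qquad t=\frac{\alpha}{R-\alpha}. \tag{10}$$

A homogeneous constraint has the form $\ell_i=g\,z_i(\pi)$ with $z_i$ affine. Its entry in the maximum defining $R$ is $1-\nabla z_i^T\nu/z_i$.

Suppose that all constraints are homogeneous, and that the $i$th term of $H$ is given a weight $W_i\ge0$, with $H$ still positive definite. Since $H(1,\pi-\nu)$ is a multiple of $e_0$, the velocity is determined by

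$$\sum_iW_i\,\frac{z_i-\nabla z_i^T\nu}{z_i^{\,p}}\,\nabla z_i=0. \tag{11}$$

A common positive factor in the weights changes neither $\nu$ nor $R$.

Writing a constraint as $2^l\ell_i\ge0$ multiplies its term in $H$ by $2^{l(1-q)}$ and leaves its entry in $R$ unchanged. The next lemma shows that repeated, rescaled constraints can approximate any continuous weights.

LEMMA 10

Let finitely many continuous functions $W_i\ge0$ on $[q_-,q_+]$ be given, and let $\gamma>0$. There are positive integers $K$ and $n_{il}$, and a positive continuous function $Z$, such that
$$\Bigl|\frac1{Z(q)}\sum_{l=0}^Kn_{il}\,2^{l(1-q)}-W_i(q)\Bigr|\le\gamma\quad\text{for all }i\text{ and all }q\in[q_-,q_+].$$

*Proof*

Put $\zeta=2^{1-q}$ and $\tau=\zeta/(1+\zeta)$. Regard $W_i$ as a function of $\tau$, and extend it to a continuous $\tilde W_i\ge0$ on $[0,1]$. Take
$$n_{il}=\binom Kl\Bigl(1+\bigl\lfloor K\tilde W_i(l/K)\bigr\rfloor\Bigr),\qquad Z=K(1+\zeta)^K.$$
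The normalized sum differs by at most $1/K$ from the Bernstein polynomial
$$\sum_l\tilde W_i(l/K)\binom Kl\tau^l(1-\tau)^{K-l}.$$
These polynomials converge uniformly to $\tilde W_i$ as $K\to\infty$. □

### 5.2. A MODEL VELOCITY

Put $\Lambda=q_+-q_-$. Choose equally spaced thresholds $q_-=\theta_1<\dots<\theta_J=q_+$ with spacing $\Delta\le\varepsilon/(2T+2)$. For $\sigma=\pm1$ define
$$f_j(q)=q-\theta_j,\qquad f_{j\sigma}(q)=\max\{\sigma f_j(q),0\}.$$
Note that $|f_j|\le\Lambda$.

LEMMA 11

For every schedule in $\mathcal S$ and every $k$, there is a $j$ with $|f_j(q_k)|\ge\Delta/2$. If $\sum_{i<k}\alpha_i\ge T$, then $j$ can be chosen so that, for some window $I$ ending at $k-1$ with $L(I)\le T+1$,

$$\sum_{i\in I}\alpha_if_{j\sigma}(q_i)\ge\frac\varepsilon2\quad\text{for both signs }\sigma. \tag{12}$$

*Proof*

Of any two adjacent thresholds, one is at distance at least $\Delta/2$ from $q_k$. It thus suffices to find two adjacent thresholds satisfying (12).

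Take the shortest window $I$ ending at $k-1$ with $L(I)\ge T$. Then $L(I)\le T+1$. Let $\bar q$ be the mean of the $q_i$ on $I$ with weights $\alpha_i$. By (9), $\sum_I\alpha_i|q_i-\bar q|\ge2\varepsilon$. Positive and negative deviations contribute equally, so each contributes at least $\varepsilon$. Replacing $\bar q$ by either endpoint of a grid interval containing it changes each contribution by at most $\Delta L(I)\le\varepsilon/2$. □

Let $\pi=(u_1,\dots,u_J,h)$ with $|u_j|<1$ and $h>0$. Let $\sigma_j$ be the sign of $f_j$, taken as $+1$ when $f_j=0$, and put $a_j=1-\sigma_ju_j\in(0,2)$. For a parameter $S\ge2$, define the model velocity $\bar\nu$ by

$$\bar\nu_j=\frac{f_j\,(S-a_j^{-q})-qu_j}{1+|f_j|a_j^{-p}}, \tag{13}$$

$$\bar\nu_h=h-h^p\Gamma,\qquad \Gamma=\sum_j|f_j|\,\frac{\sigma_j\bar\nu_j-(3-a_j)}{(3-a_j)^p}. \tag{14}$$

These functions are continuous in $(\pi,q)$, because every term involving $\sigma_j$ carries a factor $f_j$ or $|f_j|$. Let $\bar R$ be the largest of the numbers

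$$1+\frac{\sigma\bar\nu_j}{1-\sigma u_j},\qquad 1-\frac{\sigma\bar\nu_j}{2+\sigma u_j},\qquad 1-\frac{\bar\nu_h}{h}\qquad(1\le j\le J,\ \sigma=\pm1). \tag{15}$$

Put $\bar h=1+2/(1-\bar\alpha)$. Given $a_*\in(0,1)$, call $(\pi,q)$ *active* if some $j$ satisfies both $|f_j(q)|\ge\Delta/2$ and $1-|u_j|\ge a_*$.

LEMMA 12

The following hold for $|u_j|<1$, $0<h\le\bar h$ and $q\in[q_-,q_+]$.

1. $1\le\bar R<C_1S$, where $C_1$ does not depend on $S$ or $a_*$.
2. If $\sigma u_j>0$ and $\sigma f_j\le0$, then $-\sigma\bar\nu_j>S|f_j|/(2+2\Lambda)$.
3. There is an $\eta\in(0,1/2]$, depending on $S$, such that $1-\sigma u_j\le\eta$ implies $-\sigma\bar\nu_j>0$, and $h\le\eta$ implies $\bar\nu_h>0$.
4. If $S$ is large enough in terms of $a_*$, then $\bar\nu_h<1$ at all active points, and $\bar\nu_h<0$ at active points with $h\ge1$.

*Proof*

Put $\psi_j=|f_j|/(1+|f_j|a_j^{-p})$. Since $\psi_ja_j^{-q}\le a_j<2$, equation (13) gives

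$$|\sigma_j\bar\nu_j-S\psi_j|\le2+q_+,\qquad 0\le\psi_j\le\min\{\Lambda,a_j^p\}. \tag{16}$$

With $C_0=\Lambda+2+q_+$, it follows that

$$|\bar\nu_j|\le C_0S,\qquad |\Gamma|\le J\Lambda(C_0+3)S. \tag{17}$$

Suppose that $\sigma u_j>0$. If $\sigma f_j\le0$, then either $f_j=0$ or $a_j>1$, and so
$$-\sigma\bar\nu_j\ge\frac{|f_j|(S-1)+q|u_j|}{1+\Lambda}>\frac{S|f_j|}{2+2\Lambda}.$$
This is part 2. If instead $\sigma f_j>0$, then $a_j=1-\sigma u_j<1$, and (13) gives

$$\sigma\bar\nu_j<\psi_j(S-a_j^{-q})\le Sa_j. \tag{18}$$

For part 1, consider the first number in (15). It is at most $1+S$ when $\sigma u_j>0$, by part 2 and (18). It is at most $1+C_0S$ when $\sigma u_j\le0$, by (17). For one of the two signs it is at least 1. The second number is at most $1+C_0S$. The third equals $h^q\Gamma$, which is at most $\bar h^{q_+}J\Lambda(C_0+3)S$.

For part 3, choose $\eta\le1/2$ with $\eta^{q_-}S\le1$ and $\eta^{q_-}J\Lambda(C_0+3)S<1$. Then apply part 2, the first inequality of (18), and (17).

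At an active point, (14) and (16) give
$$\Gamma\ge S\cdot\frac{3^{-p_+}\,\Delta/2}{2/\Delta+a_*^{-p_+}}-J\Lambda(5+q_+).$$
For large $S$ this is at least 2. Part 4 follows from $\bar\nu_h=h(1-h^q\Gamma)$. □

### 5.3. THE LINEAR PROGRAM

PROPOSITION 13

Fix $S\ge2$, a compact set $Q\subset\{\pi:|u_j|<1,\ h>0\}$ and $\gamma>0$. There are a $\delta\in(0,\gamma]$ and a linear program in $\xi\in\mathbb R^{J+2}$, with rational data, such that:

1. The feasible region is bounded, its analytic center is $\xi^c=(1,0,\dots,0,1)$, and the origin is a non-optimal vertex.
2. The constraints include $gh\ge0$ and all $g\,a_{j\sigma}\ge0$, where $a_{j\sigma}=1-\sigma u_j+\delta^5h$.
3. For $0<g\le2$, $\pi\in Q$ and $q\in[q_-,q_+]$, the point $g(1,\pi)$ is interior, $\|\nu-\bar\nu\|\le\gamma$ and $|R-\bar R|\le\gamma$.

*Proof*

We make three successive approximations, each with error at most $\gamma/3$.

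*Weighted constraints.* For a small rational $\delta\in(0,1/2)$, take the following homogeneous constraints $g\,z(\pi)\ge0$, for all $j$ and $\sigma$.

| Name | $z(\pi)$ | Weight $W(q)$ |
|---|---|---|
| wall | $1-\sigma u_j+\delta^5h$ | $f_{j\sigma}$ |
| drive | $1+\delta\sigma u_j+\delta^5h$ | $\frac12\delta^{-2}+S\delta^{-1}f_{j\sigma}$ |
| link | $2+\sigma u_j+\delta h$ | $\delta f_{j\sigma}$ |
| floor | $h$ | $\delta^2$ |

The drives and the floor have positive weights, and their gradients in $\xi$ span the space. So $H$ is positive definite. All constraints count in $R$, including those of weight zero.

Regard (11) as a linear system in $\nu$ and let $\delta\to0$. In the row of $u_j$, the contribution of the links tends to zero. The contributions of the walls and the drives tend respectively to
$$-f_ja_j^{-q}-|f_j|a_j^{-p}\nu_j\qquad\text{and}\qquad Sf_j-qu_j-\nu_j.$$
Here we use
$$\frac{(1+\delta u_j+\delta^5h)^{-q}-(1-\delta u_j+\delta^5h)^{-q}}{2\delta}\to-qu_j.$$

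Divide the row of $h$ by $\delta^2$. The coefficients contributed by the walls and drives are then $O(\delta)$. The contributions of the links and the floor tend respectively to
$$\sum_j|f_j|\frac{(3-a_j)-\sigma_j\nu_j}{(3-a_j)^p}\qquad\text{and}\qquad\frac{h-\nu_h}{h^p}.$$

All coefficients converge uniformly on $Q\times[q_-,q_+]$. The limiting system is triangular, its diagonal is bounded away from zero, and its solution is (13)–(14). Hence $\nu\to\bar\nu$ uniformly. The entries of the walls, links and floor in $R$ tend to (15), and those of the drives tend to $1\le\bar R$. So $R\to\bar R$ uniformly as well. Fix a sufficiently small $\delta$.

*Removal of the weights.* Apply lemma 10 to the weights in the table. For $0\le l\le K$, list the $i$th constraint $n_{il}$ times with scale factor $2^l$. The resulting unweighted system has weights as close as we wish to those in the table, up to the common factor $Z(q)$. By continuity and compactness, $\nu$ and $R$ change arbitrarily little. Denote the constraints now listed by $\ell_1,\dots,\ell_{n_0}$.

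*Bounding the region.* Put $G(\xi)=\sum_{i\le n_0}\ell_i(\xi)/\ell_i(\xi^c)$, and add $M\ge2$ copies of the constraint
$$\ell_*(\xi)=1+\frac{n_0-G(\xi)}M\ge0.$$
Each $\ell_i$ is now bounded on the feasible region, so that region is bounded. At $\xi^c$ we have $\ell_*=1$, and the gradient of $\sum_i\log\ell_i+M\log\ell_*$ is $\nabla G-\nabla G=0$. Thus $\xi^c$ is the analytic center.

As $M\to\infty$, $\ell_*\to1$ uniformly for $0<g\le2$ and $\pi\in Q$. Before the addition, $g^pH$ was a continuous positive definite function of $(\pi,q)$ alone. The new constraints add
$$\frac{g^p\,\nabla G\nabla G^T}{M\ell_*^{\,p}}=O(1/M)$$
to it, and their entries in $R$ are $O(1/M)$. A large $M$ therefore gives part 3.

The origin is a vertex, since the gradients of the homogeneous constraints span the space. Small positive multiples of $(-\delta^5,0,\dots,0,1)$ are feasible and have negative cost. So the origin is not optimal. □

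### 5.4. CONVERGENCE TO A NON-OPTIMAL VERTEX

THEOREM 14

For each class $\mathcal S$ there are a linear program with rational data and bounded feasible region, a non-optimal vertex of it, and a neighborhood $U$ of its analytic center in the feasible region, with the following property. For every schedule in $\mathcal S$ and every starting point in $U$, the method converges to that vertex.

For the schedules in $\mathcal S$ that use only the powers $r_-$ and $r_+$, the feasible region can be taken three-dimensional.

*Proof*

*Choice of the program.* With $C_1$ from lemma 12, put
$$\kappa=\frac1{C_1(2+2\Lambda)},\qquad E=\exp\Bigl(-\frac{T+1}{1-\bar\alpha}\Bigr),\qquad a_*=\frac E4\min\{1,\kappa\varepsilon\}.$$
None of these depends on $S$. Every window with $L(I)\le T+1$ satisfies $\prod_I(1-\alpha_i)\ge E$.

Choose $S$ by part 4 of lemma 12, and then $\eta$ by part 3. Put $\eta'=(1-\bar\alpha)\eta$ and
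$$Q=\{\pi:\ 1-|u_j|\ge\eta'/2\text{ for all }j,\ \ \eta'\le h\le\bar h\}.$$

Apply proposition 13 with $\gamma$ so small that $\delta^5\bar h\le\min\{a_*,\eta'/2\}$ and that the following hold for $0<g\le2$, $\pi\in Q$ and $q\in[q_-,q_+]$. We write $\dot a_{j\sigma}=-\sigma\nu_j+\delta^5\nu_h$.

- **(a)** $(1+\bar\alpha)/2\le R\le C_1S$.
- **(b)** If $a_{j\sigma}\le1/2$ and $\sigma f_j\le0$, then $\dot a_{j\sigma}\ge S|f_j|/(2+2\Lambda)$.
- **(c)** If $a_{j\sigma}\le\eta$, then $\dot a_{j\sigma}\ge0$. If $h\le\eta$, then $\nu_h\ge0$.
- **(d)** At active points $\nu_h\le1$, and $\nu_h\le0$ if also $h\ge1$.

Such a $\gamma$ exists because $1-\sigma u_j\le a_{j\sigma}$, and because lemma 12 gives the corresponding strict inequalities for the model on compact sets that do not depend on $\gamma$.

Let
$$U=\{g(1,\pi):\ 0<g<2,\ \ |u_j|<1/2\text{ for all }j,\ \ 1/2<h<2\}.$$
This is an open set of interior points containing $\xi^c$. Fix a start in $U$ and a schedule in $\mathcal S$. We prove by induction that

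$$0<g_k\le2,\qquad a_{j\sigma}^k\ge\eta'\ \text{ for all }j,\sigma,\qquad \eta'\le h_k\le\bar h. \tag{19}$$

This holds for $k=0$. Suppose it holds up to $k$. Then $\pi^i\in Q$ for all $i\le k$.

*Lower bounds.* By (a) and (10), for $i\le k$,

$$0<g_{i+1}\le g_i\Bigl(1-\frac{\alpha_i}{C_1S}\Bigr),\qquad \frac{\alpha_i}{C_1S}\le t_i\le\frac2{1-\bar\alpha}. \tag{20}$$

Since $g$ decreases, (4) gives

$$a_{j\sigma}^{i+1}\ge(1-\alpha_i)a_{j\sigma}^i,\qquad h_{i+1}\ge(1-\alpha_i)h_i. \tag{21}$$

By (c), none of these quantities decreases when it is at most $\eta$. The lower bounds in (19) therefore hold at $k+1$.

*The point $(\pi^k,q_k)$ is active.* From (b), (20) and (21), whenever $i\le k$ and $a_{j\sigma}^i\le1/2$,

$$a_{j\sigma}^{i+1}\ge(1-\alpha_i)a_{j\sigma}^i+\kappa\,\alpha_if_{j,-\sigma}(q_i). \tag{22}$$

Take $j$ from lemma 11 and fix a sign $\sigma$. There are three cases.

- If $\sum_{i<k}\alpha_i<T$, then $a_{j\sigma}^0>1/2$ and (21) give $a_{j\sigma}^k\ge E/2$.
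- Otherwise let $I$ be the window of lemma 11. If $a_{j\sigma}^i>1/2$ for some $i\in I$, then (21) again gives $a_{j\sigma}^k\ge E/2$.
- In the remaining case (22) holds throughout $I$. Iterating it and using (12) gives $a_{j\sigma}^k\ge E\kappa\varepsilon/2$.

Thus $a_{j\sigma}^k\ge2a_*$ for both signs, and so $1-|u_j^k|\ge a_*$. Since $|f_j(q_k)|\ge\Delta/2$, the point is active.

*Upper bound.* Now (d) applies. If $h_k\ge1$, then $h_{k+1}\le h_k$. If $h_k<1$, then $h_{k+1}\le1+t_k\le\bar h$. This completes the induction.

By (20) and (3), $g_k\to0$. The $\pi^k$ are bounded, so $\xi^k=g_k(1,\pi^k)$ tends to the origin.

*Two powers.* Take $J=1$, $\theta_1=(q_-+q_+)/2$ and $\Delta=\Lambda$. Then $|f_1(q_k)|=\Delta/2$ for every $k$. The smaller of the two sums in (12) equals $\operatorname{osc}(I)$, so lemma 11 remains true. The rest of the argument used only that lemma and $|f_j|\le\Lambda$. The dimension is $J+2=3$. □

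### 5.5. THE CRITERION

THEOREM 15

For a schedule satisfying (3) and $\alpha_k\le2/(2r_k+1)$ for all $k$, the following are equivalent.

1. The schedule has plateaus.
2. For every linear program satisfying assumptions 1–3 and every interior starting point, $x^k$ converges to a point in the relative interior of the optimal face.
3. For every such program with rational data and bounded feasible region, the sequence started at the analytic center converges to an optimal solution.

*Proof*

Theorem 8 shows that 1 implies 2, and 2 clearly implies 3. If 1 fails, the schedule satisfies (9) for some $T,\varepsilon>0$. Theorem 14 then shows that 3 fails. □

Call a schedule *safe* if statement 2 holds, and say that it *fails* if statement 3 does not.

COROLLARY 16

All schedules below are assumed to satisfy (3).

1. If $r_k$ is periodic and not constant, and $\inf\alpha_k>0$, the schedule fails.
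2. If all steps are moderate, $\inf\alpha_k>0$ and $r_{k+1}-r_k\to0$, the schedule is safe.
3. If all steps are moderate, $\inf\alpha_k>0$ and the $r_k$ are independent and identically distributed, the schedule is almost surely safe.
4. Let two distinct powers be used alternately, in runs of $1,2,3,\dots$ iterations, and let $\alpha$ be moderate for both. With constant step $\alpha$ the schedule is safe. With step $\alpha/i$ during the $i$th run, it fails.
5. Let $\alpha_k=\alpha\in(0,1)$. Suppose that $r_k=1/\alpha-1/2$ on arbitrarily long blocks of iterations and $r_k=1$ elsewhere. Then the schedule is safe, even if the blocks have density zero.

*Proof*

In part 1, a window whose length is at least the period contains a full period. Its oscillation is at least $(\inf\alpha_k)(\max r_k-\min r_k)$, so theorem 14 applies.

In part 2, the oscillation over any fixed number of consecutive iterations tends to zero. In part 3, almost surely there are arbitrarily long runs in every neighborhood of a fixed point of the support of the distribution. Both schedules therefore have plateaus.

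In part 4, the runs are plateaus when the step is constant. With the shortened steps every run has length $\alpha$. A window of length at least $4\alpha$ then contains two consecutive complete runs, which gives (9).

In part 5, the steps within the blocks are moderate, so theorem 8 applies. □

## 6. Concluding remarks

For powers in a compact subinterval of $(1/2,\infty)$ and moderate, non-summable steps, theorems 9 and 15 settle the convergence of hybrid power affine scaling. The primal sequence always reaches optimality exactly when the schedule has plateaus. The dual sequence always converges exactly when the powers do. With moderate steps, the particular hybrid suggested in [10], a small power followed by a large one, meets both conditions.

The programs of section 5 have many constraints, and we have not tried to minimize their number. Many of these constraints are redundant, but the failure does not depend on that. Replace each inequality $\ell_i\ge0$ by the pair $\ell_i\pm\zeta_i\ge0$, with a new variable $\zeta_i$. Every inequality then defines a facet, and the analytic center is $(\xi^c,0)$. By symmetry, the iterates started there keep $\zeta=0$ and reproduce the sequence $\xi^k$. They still converge to a non-optimal point.

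Two cases are not settled here. For steps that are not moderate, plateaus remain necessary by theorem 14, but the example of [7] shows that they are not sufficient. Our estimates are also not uniform as the power tends to $1/2$ or to infinity, so schedules approaching either limit need a different analysis.
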